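# The simulation cost of hierarchical approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Component-wise approximate Bayesian computation, or ABC-Gibbs, was designed for hierarchical models with many groups. We determine how many simulations such models require. The setting has $n$ groups that share one black-box simulator, local parameters and data on tori of dimensions $p$ and $d$, a positive $\beta$-Hölder likelihood, and a known regular prior whose hyperparameter has fixed dimension and is strongly identified. Error is the total variation distance to the joint posterior, averaged over data from the model. We show that one posterior draw has minimax cost $n^\gamma$ up to logarithmic factors, and we compute $\gamma$ for all $\beta$, $p$ and $d$. Below this budget, the worst-case error of every adaptive sampler tends to one. The exponent is $\max\{1,d/(2\beta)\}$ for $\beta\le2$, but this formula can fail for smoother likelihoods, where two further regimes appear. By comparison, ABC-Gibbs with the Euclidean distance needs at least $n^{1+d/4}$ simulations, up to logarithmic factors, for every positive, twice continuously differentiable likelihood that depends on its parameter.

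## 1. Introduction

Approximate Bayesian computation (ABC) replaces evaluations of a likelihood with calls to a simulator, and these calls usually dominate its cost. In a hierarchical model, rejection ABC has to match the data of all $n$ groups at once, at a cost exponential in $n$. Clarté et al. (2021) avoid this by matching one group at a time inside a Gibbs sampler. They give conditions under which the resulting chain converges, bound the effect of the tolerance in total variation, and report large gains with only a few dozen simulations per update. Their theory keeps $n$ fixed. It does not say how the cost must grow with $n$, or how much another method could save. This paper answers both questions for smooth positive models on tori.

For a single ABC step with a $d$-dimensional summary, the trade-off between a bias of order $\varepsilon^2$ and a cost of order $\varepsilon^{-d}$ is well understood (Barber et al., 2015), as is the nearest-neighbour implementation (Biau et al., 2015). For approximate Gibbs samplers on suitable graphical models, Lin et al. (2026) show that local errors of size $o(n^{-1/2})$ are sufficient. Stevenson et al. (2026) bound the error after finitely many sweeps in terms of the errors of the conditionals. These results concern given algorithms.

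The closest bound we know of for arbitrary algorithms is due to Gerber & Polyanskiy (2024). They show that deciding from $n$ observations between two $\beta$-smooth densities at distance of order $n^{-1/2}$ takes of order $n^{1+d/(2\beta)}$ simulations, as many as learning the densities to that accuracy. Sampling the posterior of an identified hierarchical model turns out to be polynomially cheaper.

Several methods already exploit the fact that the groups share a simulator. Bazin et al. (2010) treat the hyperparameter first and the local parameters afterwards. Barthelmé & Chopin (2014) recycle simulations across observations, Rodrigues et al. (2020) fit reusable conditionals by regression, and Luciano et al. (2025) match simulated groups to observed ones. Our sampler borrows the two-stage order and the idea of sharing. To our knowledge, the optimal dependence of the cost on $n$ has not been determined before.

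Under the assumptions of Section 2.1, and up to logarithmic factors, we prove that:

i) ABC-Gibbs with the Euclidean distance needs $n^{1+d/4}$ simulations to approach the joint posterior, for each twice continuously differentiable likelihood that depends on its parameter;

ii) every sampler needs $n^\gamma$ simulations in the worst case over a Hölder neighbourhood of a given model, with $\gamma$ defined in (3);

iii) a sampler that shares and debiases its simulations succeeds with $n^\gamma$ of them, and $n$ suffice for the hyperparameter alone.

The first two statements are Theorems 1 and 2. The third is Theorem 3 together with Proposition 1.

## 2. Hierarchical sampling from a simulator

### 2.1. Model and assumptions

Let $\mathbb T^k=(\mathbb R/\mathbb Z)^k$ and fix $p,d\ge1$. We study the two-stage model of Clarté et al. (2021),

$$
\alpha\sim\pi,\qquad \mu_j\mid\alpha\overset{\text{i.i.d.}}{\sim}g_\alpha,\qquad x_j\mid\mu_j\sim f(\mu_j,\cdot)\qquad(j=1,\dots,n),\tag{1}
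$$

with $\mu_j\in\mathbb T^p$ and $x_j\in\mathbb T^d$. Here $x_j$ is the observation, or the summary statistic, of group $j$. Write $x^\star=(x_1,\dots,x_n)$ and $m_\alpha(x)=\int g_\alpha(\mu)f(\mu,x)\,d\mu$. Working on tori removes tail and boundary effects.

The prior is known. Throughout, $\alpha$ belongs to a fixed compact subset $\mathcal A$ of a Euclidean space, and for some $b\ge2$,

$$
1/b\le g_\alpha\le b,\qquad |g_\alpha-g_{\alpha'}|\le b|\alpha-\alpha'|.
$$

For $\beta>0$, let $\|\cdot\|_\beta$ be the Hölder norm on $\mathbb T^{p+d}$. It bounds the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Let $\mathcal F_\beta(b)$ be the set of likelihoods such that

$$
\|f\|_\beta\le b,\qquad f\ge1/b,\qquad \|m_\alpha-m_{\alpha'}\|_1\ge|\alpha-\alpha'|/b\quad(\alpha,\alpha'\in\mathcal A).\tag{2}
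$$

The last condition is what we mean by strong identification.

An example is the Normal–Normal model reduced modulo one, with known variances, $\alpha\in[-1/4,1/4]$ and $d$ observations per group. It satisfies all these conditions for any $\beta$ once $b$ is large. Identification holds because the first Fourier coefficient of one observation is proportional to $e^{2\pi i\alpha}$.

### 2.2. Samplers and their error

A sampler $S$ with budget $M$ receives $x^\star$ and makes at most $M$ calls. At each call it chooses $\mu$, using the data, its own randomness and all earlier answers, and receives a fresh draw from $f(\mu,\cdot)$. It has no other access to $f$. It then returns a value of $(\alpha,\mu_1,\dots,\mu_n)$, whose law given the data is denoted by $S_f(\cdot\mid x^\star)$. Other computations are free, so the definition includes sequential methods and fitted surrogates.

With $\pi_f(\cdot\mid x^\star)$ the posterior and $x^\star$ drawn from (1), the error is

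$$
\operatorname{err}(S,f)=E\,\|S_f(\cdot\mid x^\star)-\pi_f(\cdot\mid x^\star)\|_{TV}\in[0,1].
$$

Equivalently, it is the total variation distance between the joint law of the output and the data, and the joint law (1).

### 2.3. The cost of ABC-Gibbs

A sweep of ABC-Gibbs updates each $\mu_j$ independently, by simulating pairs from $g_\alpha f$ at the current value of $\alpha$. In the *tolerance version*, it keeps the first pair whose pseudo-data are within Euclidean distance $\varepsilon\in(0,1]$ of $x_j$. In the *table version*, used in the experiments of Clarté et al. (2021), it keeps the nearest of $N$ pairs, and we then set $\varepsilon=N^{-1/d}$. The update of $\alpha$ may be arbitrary.

**Theorem 1.** *Let $f$ be positive, twice continuously differentiable and not constant in $\mu$. There are $c,C>0$ such that the following holds for all large $n$. If $\varepsilon\ge C(\log n/n)^{1/4}$, either version of ABC-Gibbs has error at least $1-1/n$, after any prescribed positive number of sweeps from any starting point, and also in stationarity. Consequently, any choice of $\varepsilon$ or $N$ with a smaller error makes on average at least*

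$$
c\,n^{1+d/4}(\log n)^{-d/4}
$$

*calls per sweep.*

The exponent reflects the balance between bias and cost found by Barber et al. (2015). The additional content of the theorem is that no informative model escapes the bias, and that no adjustment of the hyperparameter can absorb it. The proof, in Section 6.2, rests on the uniqueness of positive eigenfunctions.

## 3. A lower bound for all samplers

### 3.1. The exponent

Define $\gamma=\max(1,\gamma_0)$, where

$$
\gamma_0=\begin{cases}\dfrac{d}{2\beta},&\beta\le2,\\[3mm]
\min\left\{\dfrac{d(d+p+2)}{2\beta(d+2)+4p},\ \dfrac{d(d+2\beta-2)}{2\beta(d+2)}\right\},&\beta>2.\end{cases}\tag{3}
$$

As a function of $\beta$, the quantity $\gamma_0$ is continuous and decreasing, and it equals $d/4$ at $\beta=2$.

**Theorem 2.** *Let $f_0\in\mathcal F_\beta(b/2)$, $\delta>0$ and $\mathcal U=\{f\in\mathcal F_\beta(b):\|f-f_0\|_\beta\le\delta\}$. There is a constant $C$ such that every sequence of samplers $S_n$ with budgets $M\le n^\gamma(\log n)^{-C}$ satisfies*

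$$
\sup_{f\in\mathcal U}\operatorname{err}(S_n,f)\longrightarrow1.
$$

The proof is in Section 6.3. By Markov's inequality, the conclusion also holds, with $C+1$ in place of $C$, when only the expected number of calls is bounded.

### 3.2. Two spatial scales

The exponent is governed by two lengths $h_0\le H_0$. For $\beta\le2$, put $h_0=H_0=n^{-1/(2\beta)}$. For $\beta>2$, put $H_0=n^{-s}$, where

$$
s=\max\left\{\frac{d+2}{2\beta(d+2)+4p},\ \frac{d-2}{2\beta(d+2)}\right\}
$$

is the root of $\beta s+2\min(1,ps)/(d+2)=1/2$, and define $h_0$ by $h_0^2H_0^{\beta-2}=n^{-1/2}$. Let $w=(h_0/H_0)^2$. Substitution gives

$$
wH_0^\beta=n^{-1/2},\qquad h_0^{-d}=n^{\gamma_0},\qquad wH_0^{-d}\min(n,H_0^{-p})\ge n^{\gamma_0}.\tag{4}
$$

When $\beta>2$, the last relation is an equality and $w$ is a negative power of $n$.

These relations have the following informal meaning. A shared table of $h_0^{-d}$ simulations provides a match within $h_0$ for a typical group. For $\beta>2$, the resulting bias $h_0^2$ can be reduced to $h_0^2H_0^{\beta-2}$ by a signed correction of mass $w$ at scale $H_0$. A sampler cannot use negative weights, so it must realise the correction by rejection. This takes on average $wH_0^{-d}$ calls near the value of $\mu_j$ being considered. Those values are spread over $\min(n,H_0^{-p})$ separate neighbourhoods, and the last relation in (4) balances the two costs. Theorem 2 shows that no other strategy does better.

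## 4. A sampler with shared simulations

From now on, $\ell=\log n$ and $n$ is large. We draw $\alpha$ first, and then the $\mu_j$ given $\alpha$.

### 4.1. The hyperparameter

A coarse histogram of the data retains nearly all the information about $\alpha$.

> **Algorithm 1.** Sampling the hyperparameter.
>
> **Input:** the data $x^\star$. **Output:** a value of $\alpha$.
>
> 1. Divide $\mathbb T^d$ into $D$ equal dyadic cubes of side $r\in(1/(2\ell),1/\ell]$. Let $I_j$ be the cube containing $x_j$.
> 2. Simulate $M_1=\lceil nD\ell\rceil$ pairs $(\mu_i',x_i')$, with $\mu_i'$ uniform.
> 3. Define probabilities on the cubes by $\hat m_\alpha(I)\propto\sum_i g_\alpha(\mu_i')\mathbf 1(x_i'\in I)$.
> 4. Draw $\alpha$ from the law proportional to $\pi(d\alpha)\prod_j\hat m_\alpha(I_j)$, or from $\pi$ if this measure is zero.

**Proposition 1.** *Algorithm 1 makes $O(n\ell^{d+1})$ calls. The expected total variation distance between the law of its output given $x^\star$ and the marginal posterior of $\alpha$ tends to zero, uniformly over $\mathcal F_\beta(b)$.*

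### 4.2. Sharing simulations

A *request* is a bounded function $k\ge0$ on $\mathbb T^{p+d}$. An *answer* to it is a Poisson process with intensity $kf$. All our requests are multiples of indicators of boxes.

**Lemma 1.** *Finitely many requests $k_i$ can be given independent answers using a Poisson number of calls with mean $\int\Lambda(\mu)\,d\mu$, where $\Lambda(\mu)=\sup_x\sum_i k_i(\mu,x)$.*

*Proof.* Call the simulator at the points of a Poisson process with intensity $\Lambda$. Give each resulting pair $(\mu,x)$ to request $i$ with probability $k_i(\mu,x)/\Lambda(\mu)$, and discard it with the remaining probability. The marking and colouring theorems for Poisson processes (Kingman, 1993) give the result. ∎

For $z\in\mathbb T^{p+d}$, let $F_r(z)$ be the average of $f$ over the cube $z+[-r,r]^{p+d}$. Requesting $t$ times the uniform density on this cube produces a Poisson count $X$ with mean $tF_r(z)$. We call $t$ the exposure. Then

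$$
E(X/t)=F_r(z),\qquad E\{t/(X+1)\}=\{1-e^{-tF_r(z)}\}/F_r(z).\tag{5}
$$

### 4.3. The local parameters

If $\gamma_0<1$, we first lower $\beta$ until $\gamma_0=1$ and enlarge $b$ so that the new class contains the old one. We may therefore assume that $\gamma=\gamma_0$. Set $(h,H)=\ell^{-1/\beta}(h_0,H_0)$ and $G=H^{1/2}$.

An ABC step at scale $h$ uses $F_h$ in place of $f$. For $\beta>2$ we correct it by estimating $1-f/F_h$. Let $\omega_l$, for $l=1,\dots,\lceil\beta/2\rceil$, be the Lagrange basis polynomials for the nodes $l^2$. For $r\in\{H,G\}$, define the following functions of $z$:

$$
A_r=\sum_l\{\omega_l(h^2/r^2)-\omega_l(0)\}F_{lr},\qquad
B_r=\sum_l\omega_l(h^2/r^2)F_{lr},\qquad
V_r=\sum_l\frac{\omega_l(h^2/r^2)}{F_{lr}}.
$$

They are Richardson extrapolations of $F_h-f$, $F_h$ and $1/F_h$. Our approximation of $1-f/F_h$ is

$$
R=A_HV_G+A_GV_G(1-B_HV_G).\tag{6}
$$

No product in (6) contains two factors at the fine scale $H$. This is what permits a very small exposure at that scale.

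Put $(q,t)=(1,w\ell^9)$ if $H_0^{-p}\le n$, and $(q,t)=(w\ell^9,1)$ otherwise. Define $\hat R(z)$ by replacing every occurrence of $F_{lr}$ or $1/F_{lr}$ in (6) with the corresponding estimator in (5). Each occurrence has its own count, with exposure $t$ when $r=H$ and exposure $\ell^2$ when $r=G$.

> **Algorithm 2.** Sampling the local parameters.
>
> **Input:** the data $x^\star$ and a value of $\alpha$. **Output:** a value of $(\mu_1,\dots,\mu_n)$.
>
> 1. Answer together the $n$ requests $k_j(\mu,x)=\ell^2(2h)^{-d}\mathbf 1(|x-x_j|_\infty\le h)$.
> 2. Add independent uniform noise on $[-h,h]^p$ to the parameter of each point in answer $j$. Keep the resulting value $\mu$ with probability $g_\alpha(\mu)/b$, and call $z=(\mu,x_j)$ a candidate for group $j$.
> 3. If $\beta\le2$, accept all candidates. If $\beta>2$, mark each candidate independently with probability $q$, and compute $\hat R(z)$ for the marked ones, answering all their requests together. Accept a marked candidate with probability $\{1-\hat R(z)/q\}/2$, clipped to $[0,1]$, and an unmarked one with probability $1/2$.
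> 4. For each $j$, return the parameter of a uniformly chosen accepted candidate, or an arbitrary value if there is none.

Turning an estimator into a coin is the principle of Bernoulli factories (Keane & O'Brien, 1994). Applying a costly correction to a random subset of the proposals is familiar from multifidelity ABC (Prescott & Baker, 2020).

**Theorem 3.** *There is a constant $C$ with the following property. Let $S_n$ run Algorithms 1 and 2, stopping with an arbitrary output if they require more than $n^\gamma(\log n)^C$ calls. Then*

$$
\sup_{f\in\mathcal F_\beta(b)}\operatorname{err}(S_n,f)\longrightarrow0.
$$

Proposition 1 and Theorem 3 are proved in Sections 6.4 and 6.5.

### 4.4. Comparison with ABC-Gibbs

Solving $\gamma_0\le1$ in (3) shows when the cost per group can be kept almost constant.

**Corollary 1.** *Suppose that $\mathcal F_\beta(b/2)$ is not empty. The error can be made to vanish uniformly over $\mathcal F_\beta(b)$ with $n^{1+o(1)}$ calls if and only if*

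$$
\beta\ge\frac d2+\max(d-4,0)\,\min\left(\frac{p}{2d+4},\frac d4\right).
$$

For $\beta\ge2$, the exponent in Theorem 1 exceeds $\gamma$ by at least $\min(1,d/4)$. Table 1 gives examples. Its last two rows correspond to the two terms of the minimum in (3), and in both of them $\gamma>\max\{1,d/(2\beta)\}$.

*Table 1. Exponents of $n$ in the number of calls.*

| $\beta$ | $d$ | $p$ | ABC-Gibbs, at least | Optimal |
|---|---|---|---|---|
| 2 | 1 | any | $5/4$ | $1$ |
| 2 | 4 | any | $2$ | $1$ |
| 2 | 9 | any | $13/4$ | $9/4$ |
| 4 | 9 | 1 | $13/4$ | $27/23$ |
| 3 | 10 | 10 | $7/2$ | $35/18$ |

## 5. Discussion

In the smooth models considered here, ABC-Gibbs can be improved by a polynomial factor, and Theorem 2 marks the limit of any such improvement. When the optimal cost is superlinear, the excess is due entirely to the local parameters, since the hyperparameter can always be sampled at nearly linear cost.

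Total variation on the joint posterior is the metric in which Clarté et al. (2021) state their theory, and it is demanding. Theorem 1 does not contradict the good one-dimensional marginals seen in their experiments. The results count simulator calls for one draw. The sampler uses $\beta$ and $b$, its logarithmic factors have not been optimised, and we make no claim about its performance at moderate $n$. Likelihoods with unbounded support, simulators that differ between groups, and global parameters that enter the simulator are not covered.

## 6. Supplementary material: proofs

### 6.1. Notation and standard inequalities

The constants $c,C>0$ do not depend on $n$ and may change from line to line. In Sections 6.3–6.5 they are uniform over $f\in\mathcal F_\beta(b)$. We write $A\lessapprox B$ when $A\le\ell^CB$ for large $n$.

We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and

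$$
1-\|P-Q\|_{TV}=\int\min(P,Q)\le\int(PQ)^{1/2}.
$$

The squared Hellinger distance $\int(P^{1/2}-Q^{1/2})^2$ is subadditive over products and dominates $\|P-Q\|_{TV}^2$. We also need two further facts.

(a) If two joint laws are at total variation distance $\delta$, their conditionals given one coordinate are at distance at most $2\delta$ on average under either marginal. This follows from the triangle inequality.

(b) A binomial or Poisson variable with mean at most $CA$, where $A\ge1$, exceeds $\ell^2A$ with probability at most $e^{-\ell^2}$ for large $n$. This is Chernoff's bound, and it allows union bounds over polynomially many counts.

### 6.2. Proof of Theorem 1

In both versions, the updated parameter has density

$$
\pi_\varepsilon(\mu\mid x,\alpha)\propto g_\alpha(\mu)\,Kf(\mu,x),\qquad Kf(\mu,x)=\int f(\mu,x+u)k(u)\,du.
$$

Here $k$ is a probability density on $[-1/2,1/2)^d$. It is proportional to $\mathbf 1(|u|\le\varepsilon)$ in the tolerance version, and to $\{\int_{|y-x|>|u|}m_\alpha(y)\,dy\}^{N-1}$ in the table version.

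Since $m_\alpha$ is bounded above and below, each of these weights is at most $C\exp(-c|u|^d/\varepsilon^d)$, and at least $1/2$ for $|u|\le c\varepsilon$. Hence $k(u)\le C\varepsilon^{-d}\exp(-c|u|^d/\varepsilon^d)$. By symmetry, $k$ has mean zero and covariance $\varepsilon^2\sigma(x)I_d$, where $\sigma$ may depend on $(\varepsilon,\alpha)$. The bound on $k$ gives $c\le\sigma\le C$. Taylor's formula yields, uniformly as $\varepsilon\to0$,

$$
\log(Kf/f)=\tfrac12\varepsilon^2\sigma\,\Delta_xf/f+o(\varepsilon^2).\tag{7}
$$

Let $\mathcal S$ be the closed subspace of $L^2(\mathbb T^{p+d})$ formed by the functions $\chi_1(\mu)+\chi_2(x)$.

**Lemma 2.** *The distance from $\log(Kf/f)$ to $\mathcal S$ is at least $c\varepsilon^2$, uniformly in $\varepsilon$ and $\alpha$.*

*Proof.* Otherwise there is a sequence of pairs $(\varepsilon,\alpha)$, which we may take to converge, along which this distance divided by $\varepsilon^2$ tends to zero. For two parameter values $\mu,\mu'$, write $f_1=f(\mu,\cdot)$, $f_2=f(\mu',\cdot)$ and $r=f_1/f_2$. We show that $r$ is constant for almost every pair. Since $f_1$ and $f_2$ are densities and $f$ is continuous, this contradicts the dependence of $f$ on $\mu$.

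Suppose first that $\varepsilon\to0$. Along a subsequence, $\sigma$ converges weakly in $L^2$ to a function with values in $[c,C]$, still denoted by $\sigma$. The distance to $\mathcal S$ is weakly lower semicontinuous, so (7) gives $\sigma\Delta_xf/f=\chi_1(\mu)+\chi_2(x)$ almost everywhere. For almost every pair,

$$
\operatorname{div}(f_2^2\nabla r)=f_2\Delta f_1-f_1\Delta f_2=\{\chi_1(\mu)-\chi_1(\mu')\}f_1f_2/\sigma.
$$

Integrating over $\mathbb T^d$ shows that the constant in braces is zero. Multiplying by $r$ and integrating then gives $\int f_2^2|\nabla r|^2=0$.

Suppose next that $\varepsilon$ has a positive limit. For the limiting kernel, the continuous function $\log(Kf/f)$ belongs to $\mathcal S$. Thus $Kf=e^{\chi_1(\mu)+\chi_2(x)}f$ everywhere, with $\chi_1$ and $\chi_2$ continuous. Order the pair so that $\chi_1(\mu)\ge\chi_1(\mu')$. At a maximiser $x$ of $r$,

$$
\int\{r(x)-r(x+u)\}f_2(x+u)k(u)\,du=\{e^{\chi_1(\mu')}-e^{\chi_1(\mu)}\}e^{\chi_2(x)}f_1(x)\le0.
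$$

The integrand is nonnegative, and $k$ is positive near zero. The set of maximisers is therefore open as well as closed, so $r$ is constant. ∎

For $\alpha,\alpha',\alpha''\in\mathcal A$, consider the densities $g_\alpha(\mu)f(\mu,x)$ and $m_{\alpha''}(x)\pi_\varepsilon(\mu\mid x,\alpha')$. Both are bounded below, and their log-ratio differs from $\log(Kf/f)$ by an element of $\mathcal S$, up to sign. By Lemma 2 their squared Hellinger distance is at least $c\varepsilon^4$. Their $n$-fold products thus have affinity at most $e^{-cn\varepsilon^4}$.

Under the model and under ABC-Gibbs, the pairs $(\mu_j,x_j)$ have respective joint densities

$$
P=\int\prod_j g_\alpha(\mu_j)f(\mu_j,x_j)\,\pi(d\alpha),\qquad
Q=\iint\prod_j m_{\alpha''}(x_j)\pi_\varepsilon(\mu_j\mid x_j,\alpha')\,\pi(d\alpha'')\,\nu(d\alpha'\mid x^\star),
$$

where $\nu$ is the law of the hyperparameter just before the last update of the $\mu_j$.

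The logarithm of each factor is $C\varepsilon^{-d}$-Lipschitz in its hyperparameter. Take a net of $\mathcal A$ with mesh $\varepsilon^d/n$ and at most $(n/\varepsilon)^C$ points. Pointwise, $P$ and $Q$ are at most $C$ times the largest of the corresponding products indexed by the net. Therefore

$$
1-\|P-Q\|_{TV}\le\int(PQ)^{1/2}\le(n/\varepsilon)^Ce^{-cn\varepsilon^4}.
$$

This is at most $1/n$ if $\varepsilon^4$ exceeds a large multiple of $\ell/n$. Finally, each of the $n$ updates in a sweep takes at least $c\varepsilon^{-d}$ calls on average. ∎

### 6.3. Proof of Theorem 2

Replacing $f_0$ by $f$ changes $m_\alpha-m_{\alpha'}$ by at most $b|\alpha-\alpha'|\,\|f-f_0\|_\infty$. Every likelihood sufficiently close to $f_0$ in Hölder norm therefore belongs to $\mathcal U$. We discard the output $\alpha$, which can only reduce the error, and consider $z=(z_1,\dots,z_n)$ with $z_j=(\mu_j,x_j)$. We may assume that exactly $M$ calls are made.

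#### The case $\gamma_0\le1$

It suffices to treat $M=o(n)$. Fix positive integers $k$ and $L$. With superscripts denoting coordinates, put

$$
\psi(\mu,x)=n^{-1/2}\cos(2\pi k\mu^{(1)})\cos(2\pi x^{(1)}),\qquad f_\xi=f_0+\xi\psi\qquad(\xi=L,2L,\dots,L^2).
$$

These likelihoods belong to $\mathcal U$ for large $n$. Let $e_k=\sup_\alpha|\int g_\alpha(\mu)\cos(2\pi k\mu^{(1)})\,d\mu|$. The Riemann–Lebesgue lemma and equicontinuity in $\alpha$ give $e_k\to0$ as $k\to\infty$.

By the chain rule, the Kullback–Leibler divergence between the laws of the data and the calls under $f_\xi$ and under $f_0$ is at most $bL^4(e_k^2+M/n)$. The two laws of the sampler's $z$ are therefore within $b^{1/2}L^2e_k+o(1)$ in total variation.

Now define

$$
T=\sum_j\frac{\psi(z_j)}{f_0(z_j)},\qquad W=\sum_j\int\frac{\psi(\mu_j,x)^2}{f_0(\mu_j,x)}\,dx.
$$

Under model (1) with likelihood $f_\xi$, and given the $\mu_j$, the variable $T$ has mean $\xi W$ and variance at most $2W$. Moreover, $W\ge1/(8b^2)$ with probability tending to one. The event $\{|T/W-\xi|<L/2\}$ thus has probability at least $1-64b^2/L^2-o(1)$.

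These $L$ events are disjoint, so one of them has probability at most $1/L$ for the sampler under $f_0$. For the corresponding $\xi$,

$$
\operatorname{err}(S_n,f_\xi)\ge1-64b^2/L^2-1/L-b^{1/2}L^2e_k-o(1).
$$

Let $n$, then $k$, then $L$ tend to infinity.

#### A shift inequality

When $\gamma_0>1$, the simulations may distinguish the likelihoods that we construct, so a different argument is needed. We put a prior on the likelihood and translate it in opposite directions under the model and under the sampler. Translating a prior is a classical device for Bayesian lower bounds (Weiss & Weinstein, 1985). Here the direction is chosen as a function of the sampler's output.

Let $(f_\xi)$ be a family in $\mathcal U$ indexed by $\Xi=[-\ell,\ell]^D$, with $D\le n^C$. Let $\rho$ be the standard normal density conditioned on $\Xi$, and put $\Xi'=[1-\ell,\ell-1]^D$. Then $\rho(\Xi')\to1$.

Draw $\xi$ from $\rho$. Under $P$, the vector $z$ comes from (1) with likelihood $f_\xi$. Under $Q$, the data come from that model and the $\mu_j$ are returned by the sampler.

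In the second experiment, let $y_1,\dots,y_n$ be the true pairs of local parameters and data, and let $y_{n+1},\dots,y_{n+M}$ be the simulated pairs. Let $Y$ consist of all these pairs and the sampler's random seed, so that $z$ is a function of $Y$.

**Lemma 3.** *Let $\mathcal Z$ be a set of values of $z$, let $\mathcal B$ be an event determined by $Y$, and let $v=v(z)\in\mathbb R^D$ satisfy $|v|\le1$. Suppose that, whenever $z\in\mathcal Z$, $Y\notin\mathcal B$ and $\xi\in\Xi'$,*

$$
\prod_{j=1}^n\frac{f_{\xi-v}(z_j)}{f_\xi(z_j)}\ \prod_{i=1}^{n+M}\frac{f_{\xi+v}(y_i)}{f_\xi(y_i)}\ge\Gamma.\tag{8}
$$

*Then*

$$
1-\sup_\xi\operatorname{err}(S,f_\xi)\le P(z\notin\mathcal Z)+Q(\mathcal B)+\rho(\Xi\setminus\Xi')+(e/\Gamma)^{1/2}.
$$

*Proof.* Let $P^\circ$ and $Q^\circ$ denote the two experiments with the uniform likelihood $f\equiv1$. Given $\xi$, the law of $z$ under $P$ has density $\prod_jf_\xi(z_j)$ relative to $P^\circ$. Likewise, the law of $Y$ under $Q$ has density $\prod_if_\xi(y_i)$ relative to $Q^\circ$, however adaptive the calls are.

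Let $p^\circ$ and $q^\circ$ be the densities of $z$ under $P^\circ$ and $Q^\circ$ relative to a common measure $\nu$. Using a regular conditional distribution of $Y$ given $z$, set

$$
P_\xi(z)=p^\circ(z)\prod_jf_\xi(z_j),\qquad
Q_\xi(z)=q^\circ(z)\,E_{Q^\circ}\Big\{\mathbf 1_{\mathcal B^c}\prod_if_\xi(y_i)\,\Big|\,z\Big\}.
$$

Then $\rho(\xi)P_\xi(z)$ is the density of $(\xi,z)$ under $P$, and $\rho(\xi)Q_\xi(z)$ is its density under $Q$ restricted to $\mathcal B^c$.

Because $v$ depends only on $z$, (8) gives $P_{\xi-v}(z)Q_{\xi+v}(z)\ge\Gamma P_\xi(z)Q_\xi(z)$ on $\Xi'\times\mathcal Z$. On this set we also have $\rho(\xi-v)\rho(\xi+v)=e^{-|v|^2}\rho(\xi)^2$. Hence

$$
\int_{\Xi'\times\mathcal Z}\rho(\xi)(P_\xi Q_\xi)^{1/2}\,d\xi\,d\nu
\le\Big(\frac e\Gamma\Big)^{1/2}\int_{\Xi'\times\mathcal Z}\{\rho(\xi-v)P_{\xi-v}\}^{1/2}\{\rho(\xi+v)Q_{\xi+v}\}^{1/2}\,d\xi\,d\nu.
$$

The last integral is at most one, by the Cauchy–Schwarz inequality and a translation of $\xi$ for each fixed $z$.

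Adding the three excluded masses bounds the integral of the minimum of the two densities of $(\xi,z)$. Their total variation distance is at most $\int\operatorname{err}(S,f_\xi)\rho(\xi)\,d\xi$, which proves the lemma. ∎

#### The case $\gamma_0>1$

*Step 1: the family.* Take $(h,H)=\lambda(h_0,H_0)$, where $\lambda\in[\ell^{3/\beta},2\ell^{3/\beta}]$ is chosen so that $1/H$ is an integer. Divide $\mathbb T^{p+d}$ into cubic *cells* of side $H$. A *row* is the union of the cells that have the same projection on $\mathbb T^p$.

Rescale each cell to $[-1/2,1/2)^{p+d}$, and write $u\in\mathbb R^d$ for the rescaled $x$-coordinate. The *core* of the cell corresponds to $[-1/4,1/4]^{p+d}$. Fix a smooth function $\kappa$ with values in $[0,1]$, equal to one on the core and compactly supported in the interior of the cell.

To each cell attach the $d+2$ functions

$$
H^\beta\ell^{-2}\kappa,\qquad H^\beta\ell^{-2}\kappa\,u^{(1)},\ \dots,\ H^\beta\ell^{-2}\kappa\,u^{(d)},\qquad H^\beta\ell^{-2}\kappa\,|u|^2.
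$$

Let $\phi_\xi$ be the linear combination of all these functions with coefficient vector $\xi$, and put

$$
\bar\phi_\xi(\mu)=\int\phi_\xi(\mu,x)\,dx,\qquad f_\xi=f_0+\phi_\xi-\bar\phi_\xi.
$$

Functions attached to different cells have disjoint supports, so $\|\phi_\xi\|_\beta\le C/\ell$ on $\Xi$. Averaging over $x$ does not increase this norm. Each $f_\xi(\mu,\cdot)$ integrates to one, and therefore $f_\xi\in\mathcal U$ for large $n$.

*Step 2: typical outputs.* Let $J=J(z)$ be the set of $j$ such that $z_j$ lies in a core and its cell contains no other $z_{j'}$. Let $\mathcal Z$ be the set on which $|J|\ge cn$ and no row contains more than $\ell^2(1+nH^p)$ of the $z_j$.

Under $P$, given $\xi$ and $\alpha$, the $z_j$ are independent with density between $b^{-2}$ and $b^2$. Each lies in a core with probability at least $2^{-p-d}b^{-2}$. By (4), each shares its cell with probability at most $b^2nH^{p+d}\lessapprox n^{1-\gamma_0}$, which tends to zero. Together with fact (b), this gives $P(z\in\mathcal Z)\to1$ for small $c$.

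*Step 3: the direction.* For $z\in\mathcal Z$, choose $v$ so that

$$
\phi_v=\tau\kappa\,\frac{|x-x_j|^2-h^2}{H^2}\quad\text{on the cell of }z_j\ \ (j\in J),\qquad \tau=c_1H^\beta\ell^{-2}n^{-1/2},
$$

and $\phi_v=0$ elsewhere. Expanding the square shows that $v$ has at most $(d+2)n$ nonzero coordinates, each of order $c_1n^{-1/2}$. Thus $|v|\le1$ for a small constant $c_1$. Set $v=0$ outside $\mathcal Z$.

Put $\theta=\tau w$. By (4), $n\theta=c_1\lambda^\beta\ell^{-2}\ge c_1\ell$. The function $\phi_v$ has three properties:

- it equals $-\theta$ at $z_j$ for $j\in J$, and vanishes at the other $z_j$;
- it is at least $-\theta$ everywhere;
- it is negative only at points $(\mu,x)$ that lie in the cell of some $z_j$ and satisfy $|x-x_j|<h$.

The bound on the rows and the last relation in (4) give

$$
\|\bar\phi_v\|_\infty\le C\tau H^d\ell^2(1+nH^p)\lessapprox\theta n^{1-\gamma_0}.
$$

If the constant $C$ in the theorem is large enough, it follows that

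$$
(M+2n)\|\bar\phi_v\|_\infty\le n\theta/\ell.\tag{9}
$$

*Step 4: few pairs fall where $\phi_v$ is negative.* Let $\mathcal B$ be the event that $\phi_v(y_i)<0$ for more than $n/\ell$ indices $i$. Such an index arises in one of three ways.

First, a simulated $x$ may fall within $h$ of an observation. Given the past, this has probability at most $Cnh^d$ at each call. Second, an observation may lie within $h$ of another observation, which also has probability at most $Cnh^d$. Third, a true pair $y_j$ may lie in the same row as the output $z_j$. Given $\xi$, the true $\alpha$ and the data, the true local parameter is independent of the output and has density at most $b^3$. This last event therefore has probability at most $b^3H^p$.

The expected number of such indices is at most $C\{(M+n)nh^d+nH^p\}$. This is $o(n/\ell)$ when the constant in the theorem is large, so $Q(\mathcal B)\to0$.

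*Step 5: conclusion.* For $1/b\le f\le b$ and $|a|\le1/(2b)$, the derivative of $\log(1+a/f)$ with respect to $a$ lies in $[1/(2b),2b]$. Also $\|\phi_v\|_\infty\to0$. If $z\in\mathcal Z$ and $Y\notin\mathcal B$, the logarithm of the left side of (8) is therefore at least

$$
\frac{|J|\theta}{2b}-\frac{2bn\theta}{\ell}-2b(M+2n)\|\bar\phi_v\|_\infty\ \ge\ cn\theta\ \ge\ c'\ell,
$$

by (9). Lemma 3 applies with $\Gamma=e^{c'\ell}$, and all four terms of its bound tend to zero. ∎

### 6.4. Proof of Proposition 1

We first show that replacing $x_j$ by $I_j$ has a vanishing effect on the posterior of $\alpha$. Let $\beta'=\min(\beta,1)$, and let a bar denote averaging over each dyadic cube of side $r$. The assumptions on $f$ and $g_\alpha$ give

$$
\|m_\alpha-\bar m_\alpha\|_\infty\le Cr^{\beta'},\qquad
\|(m_\alpha-\bar m_\alpha)-(m_{\alpha'}-\bar m_{\alpha'})\|_\infty\le Cr^{\beta'}|\alpha-\alpha'|.\tag{10}
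$$

Apply (10) with a sufficiently small constant side $r_0$. By (2), the probability vectors of these coarse cubes under $\alpha$ and $\alpha'$ are at $L^1$ distance at least $|\alpha-\alpha'|/(2b)$. A minimum distance estimator $\hat\alpha$ based on their empirical frequencies thus satisfies $E|\hat\alpha-\alpha|^2\le C/n$. For large $n$, it is a function of $(I_1,\dots,I_n)$. It depends on $f$, but is used only in this proof.

Return to the side $r$ of Algorithm 1. Given $\alpha$ and the $I_j$, the observations are independent, with densities $m_\alpha/\bar m_\alpha$ relative to the uniform laws on their cubes. These densities are bounded below, and by (10) they are $Cr^{\beta'}$-Lipschitz in $\alpha$.

Modify the joint law of $(\alpha,x^\star)$ by using $\hat\alpha$ in place of $\alpha$ in these conditional densities. The Kullback–Leibler divergence from the original law to the modified one is at most

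$$
Cnr^{2\beta'}E|\hat\alpha-\alpha|^2\le Cr^{2\beta'}.
$$

Under the modified law, the posterior of $\alpha$ given $x^\star$ is the original posterior given $(I_1,\dots,I_n)$. By fact (a), the two posteriors are within $Cr^{\beta'}$ on average, and this tends to zero.

It remains to account for the estimation of the cube probabilities $m_\alpha(I)$. For fixed $\alpha$, the variable $\tilde m_\alpha(I)=M_1^{-1}\sum_ig_\alpha(\mu_i')\mathbf 1(x_i'\in I)$ has mean $m_\alpha(I)$ and variance at most $bm_\alpha(I)/M_1$. Hence

$$
E\sum_I\{\tilde m_\alpha(I)^{1/2}-m_\alpha(I)^{1/2}\}^2\le bD/M_1.
$$

Normalising a vector at most doubles its distance from a unit vector, so the same bound holds for $\hat m_\alpha$ with a factor four. The joint laws of $(\alpha,I_1,\dots,I_n)$ built from $m_\alpha$ and from $\hat m_\alpha$ are therefore at expected total variation distance at most $(4bnD/M_1)^{1/2}\le(4b/\ell)^{1/2}$. Fact (a) and the convexity of total variation complete the proof. ∎

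### 6.5. Proof of Theorem 3

Recall that $\gamma=\gamma_0\ge1$, and put $\eta=wH^\beta=h^2H^{\beta-2}=n^{-1/2}/\ell$. We first analyse Algorithm 2 without a limit on the number of calls.

**Lemma 4.** *If $\beta>2$, a candidate $z$ is accepted with probability $a(z)=f(z)/\{2F_h(z)\}+O(\eta)$, uniformly in $z$.*

*Proof.* Odd terms of a Taylor expansion average to zero over a cube. Thus $F_r(z)=\mathcal P(r^2)+O(r^\beta)$, where $\mathcal P$ is a polynomial of degree less than $\lceil\beta/2\rceil$, with bounded coefficients and $\mathcal P(0)=f(z)$. Since $f\ge1/b$, the function $1/F_r(z)$ has an expansion of the same form.

Lagrange interpolation reproduces these polynomials, and $|\omega_l(h^2/r^2)-\omega_l(0)|\le Ch^2/r^2$. With $A=F_h-f=O(h^2)$, we obtain for $r\in\{H,G\}$

$$
A_r=A+O(h^2r^{\beta-2}),\qquad B_r=F_h+O(r^\beta),\qquad V_r=1/F_h+O(r^\beta).
$$

Put $\zeta=1-F_hV_G=O(G^\beta)$. Then

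$$
\frac A{F_h}=\frac{AV_G}{1-\zeta}=AV_G(1+\zeta)+O(h^2G^{2\beta}),
$$

whereas (6) gives

$$
R=AV_G(1+\zeta)+O(h^2H^{\beta-2}+h^2G^{2\beta-2}).
$$

As $G^2=H$, it follows that $R=1-f/F_h+O(\eta)$.

The counts that form $\hat R$ are independent, so (5) yields $E\hat R=R+O(e^{-\ell^2/b})$. By fact (b), outside an event of probability $Ce^{-\ell^2}$,

$$
|\hat A_H|\le Cw\ell^2/t,\qquad|\hat B_H|\le C\ell^2/t,\qquad|\hat A_G|\le Cw\ell^2,\qquad|\hat V_G|\le C\ell^2.
$$

These bounds and $qt=w\ell^9$ imply $|\hat R|\le Cw\ell^8/t=Cq/\ell$, so no clipping occurs. Since $E\hat R^2\le n^C$, the Cauchy–Schwarz inequality shows that clipping on the exceptional event changes the acceptance probability by $o(1/n)$. Therefore $a(z)=(1-E\hat R)/2+o(1/n)$, as required. ∎

#### Accuracy

Condition on $\alpha$ and $x^\star$. By Lemma 1, the candidates of the different groups form independent Poisson processes with intensities $\ell^2g_\alpha(\mu)F_h(\mu,x_j)/b$. Given the candidates, their acceptance decisions are independent, again by Lemma 1. The accepted candidates therefore also form independent Poisson processes.

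For $\beta\le2$ we have $F_h=f+O(h^\beta)=f+O(\eta)$. For $\beta>2$ we apply Lemma 4. In both cases, the intensity of the accepted candidates of group $j$ is

$$
c\,\ell^2g_\alpha(\mu)f(\mu,x_j)\{1+O(\eta)\}.
$$

The probability that some group has none is at most $ne^{-c\ell^2}$. Otherwise the outputs are independent, and each has the exact conditional posterior density multiplied by $1+O(\eta)$. The divergence of their joint law from the posterior given $\alpha$ is at most $Cn\eta^2=C/\ell^2$. Together with Proposition 1, this shows that the error tends to zero uniformly over $\mathcal F_\beta(b)$.

#### Cost

Algorithm 1 makes $\lessapprox n$ calls. Apply fact (b) to a grid. With probability tending to one, for each $r\in\{h,H,G\}$, every cube of side $Cr$ in $\mathbb T^d$ contains $\lessapprox1+nr^d$ observations. On this event, Lemma 1 bounds the mean cost of Step 1 by $\lessapprox h^{-d}+n\lessapprox n^\gamma$.

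Step 3 makes calls only if $\beta>2$. In that case $1\le\gamma_0<d/4$, so $d\ge5$, and the last relation in (4) is an equality.

Suppose first that $H_0^{-p}>n$. The expected number of marked candidates is $\lessapprox nw$. Each makes a bounded number of requests, which contribute at most $C\ell^2H^{-d}$ to $\int\Lambda$. The mean cost is therefore $\lessapprox nwH^{-d}\lessapprox n^\gamma$.

Suppose now that $H_0^{-p}\le n$. For $r\in\{H,G\}$, and given data in the event above, the number of candidates in a cube of side $Cr$ in $\mathbb T^{p+d}$ is Poisson with mean $\lessapprox r^p(1+nr^d)$. By fact (b), with probability tending to one, all such cubes contain $\lessapprox1+nr^{p+d}$ candidates. The sum of the requests is then bounded everywhere by

$$
\lessapprox w(H^{-p-d}+n)+G^{-p-d}+n.
$$

By (4), $wH^{-p-d}\lessapprox n^\gamma$. Moreover $G^{-p-d}\lessapprox n^{s(p+d)/2}$, and in this regime

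$$
\gamma=sd+\frac{spd}{d+2}\ge\frac{s(p+d)}2.
$$

The conditional mean cost is again $\lessapprox n^\gamma$.

By Markov's inequality, for a large enough $C$ the total number of calls is at most $n^\gamma\ell^C$ with probability tending to one, uniformly in $f$. Stopping at this budget changes the error by $o(1)$. ∎
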